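# Keyless Information Hiding against Doubly Exponentially Many Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many attacks a fixed, publicly known hiding code can withstand when no random codebook is shared. Alphabets are finite and the attack class is given before the code is designed. Attacks may have arbitrary memory but must obey a distortion limit. We prove a one-shot achievability bound in which the covering number of the class enters additively through its logarithm, and a one-shot converse whose attack is built from the Poisson functional representation.

For an i.i.d. host and classes of $2^{2^{\rho n}}$ attacks at blocklength $n$, we obtain three exact results. First, the Moulin–O'Sullivan formula remains the capacity whenever $\rho$ is below the entropy of the side information. Second, without side information, the capacity as $\rho\downarrow0$ has a single-letter formula, for all but countably many attack levels, provided the decoder recovers the stegotext or there is no host. This gives the capacity of a general finite distortion-limited channel against polynomial-size circuits. Third, for $q$-ary errors in a fraction $p<(1-1/q)/2$ of the positions, the Shannon capacity survives when $\rho$ is below the Gilbert–Varshamov exponent $\log q-H_q(2p)$ and is lost when $\rho$ is above it. The same threshold holds for hiding in a uniform binary host with embedding distortion at least $1-2^{-H_2(p)}$. Our codes are not claimed to be efficient.

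## I. Introduction

A watermark must survive processing by someone who wants to remove it. Moulin and O'Sullivan [2] formulated this task as a game and found its capacity against memoryless attacks. Attacks with arbitrary memory were treated in [3], [4], where the encoder and the decoder share a secret random codebook.

Liu and Li [1] recently dropped both assumptions. In their one-shot model the attacker knows the code and chooses from an arbitrary class of channels. The only shared variable is side information $K$ that the designer cannot choose. The price is that their error bound is multiplied by a covering number $N$ of the class. At blocklength $n$ the random-coding term decays only exponentially, so $N$ can be at most exponential. Natural classes with memory, such as circuits of size $n^2$, are much larger.

This raises the question of how large the class may really be, and at what rate. Let $C(\rho)$ be the capacity against classes of $2^{2^{\rho n}}$ attacks, that is, attacks describable with $2^{\rho n}$ bits. Any $\rho>0$ covers all polynomial-size circuits. A large $\rho$ covers every deterministic attack and leads to worst-case coding theory. We work with finite alphabets, and the asymptotic results assume an i.i.d. host and side information. Our contributions are as follows.

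- We replace the factor $N$ by an additive term proportional to $\ln N$. Its coefficient is governed by the probability that a stegotext can be altered to imitate a prescribed codeword (Theorem 3). A one-shot converse shows how to break a code with a stored list of stegotexts (Theorem 4).
- The Moulin–O'Sullivan formula equals $C(\rho)$ for all $\rho<H(K)$, and on a longer interval when the attack distortion is small enough (Theorem 7).
- When $K$ is constant, we give a single-letter formula for the capacity as $\rho\downarrow0$, at all but countably many attack levels. It applies if the decoder must recover the stegotext or if there is no host (Theorem 8).
- For Hamming errors in a fraction $p<(1-1/q)/2$ of the positions, the critical exponent is exactly $\log q-H_q(2p)$ (Theorem 9). This covers $q$-ary channel coding, and hiding in a uniform binary host with embedding distortion at least $1-2^{-H_2(p)}$. The proof does not depend on whether the Gilbert–Varshamov bound is tight.

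Sections II and III review the literature and our tools. Section IV contains the one-shot bounds, Section V the capacity theorems, and Section VI the threshold. Section VII lists what remains open.

## II. Related Literature

### A. Information Hiding

The hiding capacity [2]–[4] is a game version of the Gelfand–Pinsker formula [5]. The binary case with a fixed binary symmetric channel was evaluated in [6]. Recovery of the stegotext over a fixed channel was studied by Sumszyk and Steinberg [7]. We use the model and the covering number of [1].

### B. Adversarial Channels

Ahlswede [8] reduced shared randomness by a concentration argument. Csiszár and Narayan [9] found the deterministic-code capacity against an oblivious jammer, in which the input distribution must resist symmetrization. Theorem 8 has a similar form. Its constraint involves the mixtures of product distributions that appear in the generalized Plotkin bound of [10].

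Guruswami and Smith [11] constructed capacity-achieving list-decodable binary codes against polynomial-size circuits. The closest work is that of Shaltiel and Silbak [12], who achieved rate $1-H_2(p)$ with unique decoding against such circuits for $p<1/4$. Their random-coding argument also reaches doubly exponential classes with some positive exponent, and our forgery probability plays the role of their evasiveness. The binary, host-free case of Theorem 8 is therefore theirs, and their codes are moreover efficient. To our knowledge, the general formula and the exact threshold are new. Doubly exponential tampering classes were studied earlier for non-malleable codes [13], which need not correct errors.

### C. One-Shot Information Theory and Other Tools

The Poisson functional representation [14], [15] is used in [1] to build codes. Here it builds attacks. We combine it with matrix scaling [16]. We also use conditioning on a few coordinates to remove correlations [17], and the idea that good codes have nearly ideal output distributions [18].

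### Notations

Logarithms are to base 2 unless written $\ln$, and $[a]^+=\max\{a,0\}$. We write $\iota$ for information density and $[m]=\{1,\dots,m\}$. For $0\le x\le1-1/q$, let
$$H_q(x)=-x\log x-(1-x)\log(1-x)+x\log(q-1),$$
and let $H_q(x)=\log q$ for larger $x$.

## III. Preliminaries

Let $T_1<T_2<\cdots$ be a unit-rate Poisson process, and let $\bar X_1,\bar X_2,\dots$ be i.i.d. with law $\bar P$, independent of the process.

**Lemma 1** (Poisson functional representation [14], [15]). *For $P\ll\bar P$, let $J=\arg\min_j T_j\bar P(\bar X_j)/P(\bar X_j)$. Then $\bar X_J\sim P$ and*
$$\mathbf E[J\mid \bar X_J=x]\le P(x)/\bar P(x)+1 .$$

**Lemma 2.** *Let $Z_i\in[0,b]$ be adapted to a filtration, and suppose that the conditional means $m_i=\mathbf E[Z_i\mid\text{past}]$ always sum to at most $\mu$. Then $\mathbf P(\sum_iZ_i>2\mu+bt)\le e^{-t}$.*

*Proof.* Since $e^z\le1+2z$ on $[0,1]$, the process $\exp(\sum_{i\le j}(Z_i-2m_i)/b)$ is a supermartingale. Apply Markov's inequality. ∎

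## IV. One-Shot Information Hiding

The host and side information are $(S,K)\sim P_{S,K}$. The message $M$ is uniform on $[\mathsf L]$ and independent of them.

- **Encoder:** It maps $(M,S,K)$ to a stegotext $X$ and may use private randomness.
- **Attacker:** Each $x$ has a nonempty set $\Gamma(x)\subseteq\mathcal Y$ of allowed outputs. A channel $A$ is *admissible* if $A(\Gamma(x)|x)=1$ for all $x$. A class $\mathcal A$ of admissible channels is fixed first. The attacker picks a member after seeing the code.
- **Decoder:** It computes $\hat M$ from $(Y,K)$ without knowing $A$.

The failure probability is
$$P_e=\sup_{A\in\mathcal A}\mathbf P\big(d_1(S,X)>\mathsf D_1\ \text{ or }\ \hat M\ne M\big).$$
As in [1], $N_\epsilon(\mathcal A)$ is the least size of a subclass such that every $A\in\mathcal A$ is within total variation $\epsilon$ of some member, simultaneously for all inputs.

### A. One-Shot Achievability

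Fix $P_{U,X|S,K}$ and acceptance sets $\mathcal D(k,u)\subseteq\mathcal Y$. Define the miss, false-alarm and *forgery* probabilities
$$\begin{aligned}
\xi&=\sup_{A\in\mathcal A}\mathbf P\big(Y\notin\mathcal D(K,U)\big),\\
\beta&=\max_{k,y}\mathbf P\big(y\in\mathcal D(k,U)\mid K=k\big),\\
\lambda&=\max_{k,u}\mathbf P\big(K=k,\ \Gamma(X)\cap\mathcal D(k,u)\ne\emptyset\big).
\end{aligned}$$

**Theorem 3.** *Fix $\mathsf G\ge1$, a positive integer $\mathsf J$ and $\epsilon\ge0$. Put*
$$\kappa=\frac{\mathsf J}{\mathsf G},\qquad w=\frac{\max_kP_K(k)}{\mathsf{LG}},\qquad b=2\kappa\lambda+w\ln(8|\mathcal K|\mathsf{LJ}),$$
$$e_0=\mathbf P\big(d_1(S,X)>\mathsf D_1\ \text{ or }\ \iota(U;S|K)>\log\mathsf G\big)+e^{-\kappa}.$$
*There is a fixed code with*
$$P_e\le 2e_0+2\kappa\xi+4\kappa\mathsf{LJ}\beta+3b\ln\big(12N_\epsilon(\mathcal A)\big)+\epsilon .\tag{1}$$
*The bound also holds if the decoder must recover the codeword $U$ selected by the encoder.*

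*Proof.* For each $k$ and each index $a\in[\mathsf L]\times[\mathsf J]$, draw $U_{k,a}\sim P_{U|K}(\cdot|k)$ independently.

Given $(m,s,k)$, the encoder scans the $\mathsf J$ codewords of $(k,m)$. It accepts a codeword $u$ with probability $2^{\iota(u;s|k)}/\mathsf G$ if this number is at most 1, and rejects it otherwise. It draws $X\sim P_{X|U,S,K}$ from the first accepted codeword. The decoder looks for a unique $a$ with $Y\in\mathcal D(K,U_{K,a})$.

*Embedding failure.* Let $r=\mathbf P(\iota\le\log\mathsf G\mid s,k)$. Averaged over codebooks, some codeword is accepted with probability at least $1-e^{-r\kappa}\ge r(1-e^{-\kappa})$. The accepted codeword has law $P_{U|S,K}$ conditioned on $\iota\le\log\mathsf G$. Hence the mean probability of no acceptance or excess distortion is at most $e_0$. By Markov's inequality, this probability is at most $2e_0$ for at least half of the codebooks. It does not depend on the attack.

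*Decoding failure.* Put $w_k=P_K(k)/(\mathsf{LG})$. For a fixed codebook, the probability that $K=k$, index $a$ is selected and $X=x$ is at most
$$\frac{P_K(k)}{\mathsf L}\sum_sP(s|k)\frac{P(U_{k,a}|s,k)}{\mathsf G\,P(U_{k,a}|k)}P(x|U_{k,a},s,k)=w_kP(x|U_{k,a},k).$$
Write $\mathbf P_{k,a}$ for probability when $X\sim P(\cdot|U_{k,a},k)$ and $Y\sim A(\cdot|X)$. The probability that a codeword is selected but not decoded is at most
$$\sum_{k,a}w_k\mathbf P_{k,a}\big(Y\notin\mathcal D(k,U_{k,a})\big)+\sum_{k,a'}\sum_{a\ne a'}w_k\mathbf P_{k,a}\big(Y\in\mathcal D(k,U_{k,a'})\big).\tag{2}$$

For every admissible attack, the inner sum in the second term is at most
$$h_{k,a'}=\sum_{a\ne a'}w_k\mathbf P_{k,a}\big(\Gamma(X)\cap\mathcal D(k,U_{k,a'})\ne\emptyset\big).$$
Given $U_{k,a'}$, these summands are independent, lie in $[0,w]$, and have total mean at most $\kappa\lambda$. By Lemma 2 and a union bound, all $h_{k,a'}$ are at most $b$ with probability at least $7/8$.

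Now fix $A$ and let $t=\ln(12N_\epsilon(\mathcal A))$. The first term of (2) is a sum of independent variables in $[0,w]$ with mean at most $\kappa\xi$. It exceeds $2\kappa\xi+wt$ with probability at most $e^{-t}$.

Split the second term according to $a<a'$ or $a>a'$. For the first part, reveal the codewords in increasing order and put
$$Z_{k,a'}=\min\Big\{b,\ \sum_{a<a'}w_k\mathbf P_{k,a}\big(Y\in\mathcal D(k,U_{k,a'})\big)\Big\}.$$
Its conditional mean is at most $\mathsf{LJ}w_k\beta$, so the conditional means sum to at most $\kappa\mathsf{LJ}\beta$. By Lemma 2, $\sum Z_{k,a'}$ exceeds $2\kappa\mathsf{LJ}\beta+bt$ with probability at most $e^{-t}$. The part with $a>a'$ is handled in decreasing order. The truncation at $b$ has no effect when all $h_{k,a'}\le b$.

Apply these three estimates to each member of a minimal $\epsilon$-cover. All the excluded events together have probability at most $\frac12+\frac18+\frac14<1$, so some codebook avoids them. Since $w\le b$, and passing from the cover to $\mathcal A$ adds at most $\epsilon$, (1) follows. ∎

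### B. One-Shot Converse

Let $K$ be constant. Call $x,x'$ *confusable* if $\Gamma(x)\cap\Gamma(x')\ne\emptyset$, and fix a point $\operatorname{mid}(x,x')=\operatorname{mid}(x',x)$ in this intersection.

A *list attack* of length $\mathsf B$ stores words $x_1,\dots,x_{\mathsf B}$. On input $x$, it finds the first stored $x_j$ confusable with $x$ and outputs $\operatorname{mid}(x,x_j)$. If there is none, it outputs a fixed element of $\Gamma(x)$. There are at most $|\mathcal X|^{\mathsf B}$ list attacks, and this class does not depend on the code.

**Theorem 4.** *Let $\mu$ be the law of $(M,X)$ under a code. Let $\omega$ be a measure of mass at least $\gamma>0$ on pairs $((m,x),(m',x'))$ with $m\ne m'$ and $x,x'$ confusable. Suppose that both marginals of $\omega$ are at most $\mu$, and that $\omega\le\Lambda\,(\mu\times\mu)$. Then for every integer $\mathsf B>4$, some list attack of length $\mathsf B$ gives*
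$$\mathbf P(\hat M\ne M)\ge\frac{\gamma}{16}\left(1-\frac{\log(8\Lambda/\gamma)}{\log(\mathsf B/4)}\right).$$

*Proof.* The measure $\omega$ may be too complicated to store, so we replace it by a coupling that a list can simulate in both directions.

A random partition shows that the messages can be split into $\mathcal M_0,\mathcal M_1$ so that $\omega$ gives mass at least $\gamma/4$ to $\{m\in\mathcal M_0,\ m'\in\mathcal M_1\}$. Let $\bar\omega$ be the normalized law of $(x,x')$ on this set, with marginals $\mu_0,\mu_1$. Then
$$\mathbf P(M\in\mathcal M_i,\ X=x)\ge\tfrac\gamma4\mu_i(x),\qquad i=0,1,\tag{3}$$
and
$$D(\bar\omega\|\mu_0\times\mu_1)\le D(\bar\omega\|P_X\times P_X)\le\log(4\Lambda/\gamma).$$

Put $\tau=\log(\mathsf B/4)$. Let $\chi(x,x')$ be 0 for confusable pairs and 1 otherwise. Among couplings $\pi$ of $\mu_0$ and $\mu_1$, minimize
$$D(\pi\|\mu_0\times\mu_1)+\tau\,\mathbf E_\pi\chi .$$
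The minimum is at most $\log(4\Lambda/\gamma)$. The minimizer is positive on the product of the supports, because $z\log z$ has slope $-\infty$ at zero. Lagrange multipliers therefore give positive functions $f,g$ with
$$2^{\iota(x;x')}:=\frac{\pi(x,x')}{\mu_0(x)\mu_1(x')}=f(x)g(x')2^{-\tau\chi(x,x')}.\tag{4}$$
Let $\mathcal G=\{\chi=0,\ \iota\le\tau\}$. The negative part of $\iota$ has mean at most 1, so
$$\tau\,\pi(\mathcal G^c)\le\mathbf E_\pi[\iota]^++\tau\mathbf E_\pi\chi\le\log(8\Lambda/\gamma).\tag{5}$$

Take the Poisson process of Lemma 1 with $\bar P=\mu_1$. Store its first $\mathsf B$ marks, sorted by increasing $T_j/g(\bar X_j)$. For an input $x$, let $J$ be the index that Lemma 1 selects for $P=\pi(\cdot|x)$.

Suppose $J\le\mathsf B$ and $\bar X_J$ is confusable with $x$. By (4), $\bar X_J$ is then the first confusable word of the list. For $(x,x')\in\mathcal G$, Lemma 1 gives $\mathbf E[J\mid\bar X_J=x']\le\mathsf B/4+1\le\mathsf B/2$, so $J\le\mathsf B$ with conditional probability at least $1/2$. Thus, for input law $\mu_0$, the joint law of the input and the selected word is at least $\pi/2$ on $\mathcal G$.

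Exchanging the two roles gives a second random list with the same property for input law $\mu_1$. On each pair in $\mathcal G$, both attacks output $\operatorname{mid}(x,x')$. The decoded message lies outside $\mathcal M_0$ or outside $\mathcal M_1$. So for some $i$, the attack on $\mu_i$ yields $\hat M\notin\mathcal M_i$ with probability at least $\pi(\mathcal G)/4$. Fix a list that attains this probability, and use (3) and (5). ∎

## V. Hiding Capacity against Large Attack Classes

### A. Problem Formulation

Let $(S_i,K_i)$, $i\in[n]$, be i.i.d., and let the distortions be additive, finite and nonnegative. Assume $\mathsf D_1\ge\mathbf E\min_xd_1(S,x)$, $\mathsf D_2>0$, and $\min_yd_2(x,y)=0$ for each $x$. The allowed outputs are
$$\Gamma(x^n)=\{y^n:d_2(x^n,y^n)\le n\mathsf D_2\}.$$

**Definition 1.** Let $\rho>0$. Consider sequences of classes $\mathcal A_n$ of admissible channels with $N_{\epsilon_n}(\mathcal A_n)\le2^{2^{\rho n}}$ for all large $n$ and some $\epsilon_n\to0$. A rate $R$ is *$\rho$-achievable* if, for every such sequence, there are codes with at least $2^{nR}$ messages, embedding level $n\mathsf D_1+o(n)$ and $P_e\to0$.

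The supremum of these rates is $C(\rho)$. It is $C_X(\rho)$ if the decoder must also recover $X^n$. Either is set to zero when no positive rate is achievable.

A *letterwise attack* applies a product channel $\prod_iA_i(y_i|x_i)$. If the result is not allowed, it outputs instead a word at zero distortion from the input. Rounding the transition probabilities shows that this class has $\log N_{1/n}=O(n\log n)$, so it is covered by every $\rho>0$.

### B. An Inner Bound

Fix a law $P_VP_{S,K}P_{U,X|S,K,V}$ on finite alphabets with $\mathbf Ed_1(S,X)\le\mathsf D_1$. Here $V$ is a public time-sharing variable. Let $\Pi$ be the compact set of laws of $(V,K,U,Y)$ induced by channels $A(y|x,v)$ with $\mathbf Ed_2(X,Y)\le\mathsf D_2$. Put
$$I_0=\min_\Pi I(U;Y|K,V),\qquad F=\min I(U';X|K,V).$$
The second minimum is over laws of $(V,K,X,U',Y)$ in which $(V,K,X)$ has the given law, the law of $(V,K,U',Y)$ lies in $\Pi$, and $\mathbf Ed_2(X,Y)\le\mathsf D_2$.

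Let $\phi$ be the maximum of $H(Y|X)$ over all joint laws with $\mathbf Ed_2(X,Y)\le\mathsf D_2$. Then
$$[I_0-\phi]^+\le F\le I_0.\tag{6}$$
The lower bound follows from $I(U';Y|K,V)\le I(U';X|K,V)+H(Y|X)$. For the upper bound, take a channel attaining $I_0$ and let $U'$ be a conditionally independent copy of $U$ given $(V,K,Y)$.

**Proposition 5.** *If $\rho<H(K)+F$, then $C(\rho)\ge I_0-I(U;S|K,V)$. If $U=X$, the same holds for $C_X(\rho)$.*

*Proof.* Fix $v^n$ with type within $O(1/n)$ of $P_V$. Condition the product law of $(S^n,K^n,U^n,X^n)$ given $v^n$ on the joint type being within $n^{-1/3}$ of its target. This changes the source law by $o(1)$ in total variation, so we may apply Theorem 3 to the conditioned law. Under it, every possible value of a subcollection of the four sequences has probability $2^{-n(H(\cdot|V)+o(1))}$, uniformly.

Let $\mathcal D(k^n,u^n)$ consist of the $y^n$ for which the type of $(v^n,k^n,u^n,y^n)$ is within $n^{-1/4}$ of $\Pi$.

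Under the product law and any admissible attack, the pairs $(K_i,U_i)$ are independent given $(X^n,Y^n)$, with laws $P(\cdot|X_i,v_i)$. Let $\hat A$ be the conditional type of $Y^n$ given $(X^n,v^n)$. By Chebyshev's inequality, with probability tending to one the joint type is within $O(n^{-1/3})$ of $P_{V,K,U,X}\hat A$. This law has distortion at most $\mathsf D_2+O(n^{-1/3})$. Mixing in a zero-distortion channel with weight $O(n^{-1/3})$ removes the excess. Hence $\xi\to0$, uniformly over all admissible attacks.

For fixed $(k^n,y^n)$, at most $2^{n(H(U|K,V)-I_0+o(1))}$ words $u^n$ accept $y^n$. Next fix $(k^n,u^n)$. If a typical $x^n$ has an allowed output in $\mathcal D(k^n,u^n)$, then by compactness the joint type of all five sequences is $o(1)$-close to the set defining $F$. There are therefore at most $2^{n(H(X|K,V)-F+o(1))}$ such $x^n$. Thus
$$\beta\le2^{-n(I_0-o(1))},\qquad\lambda\le2^{-n(H(K)+F-o(1))}.$$

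Take $\mathsf G=2^{n(I(U;S|K,V)+\varepsilon)}$ and $R=I_0-I(U;S|K,V)-2\varepsilon$, which we may assume positive. Let $\kappa\to\infty$ so slowly that $\kappa\xi\to0$ and $\kappa\le n$. The first three terms of (1) then vanish. By (6), $b\le2^{-n(H(K)+F-\varepsilon-o(1))}$, so the fourth term vanishes for small $\varepsilon$. ∎

### C. Recovery of the Information Hiding Capacity

Both converses in this section start from the following reduction.

**Lemma 6.** *Suppose codes have failure probability $e_n\to0$ against all letterwise attacks. For large $n$ there are events determined by $X^n$, of probability at least $1/n$, conditional on which:*

1. *the failure probability still tends to zero uniformly;*
2. *the law of $(M,S^n,K^n)$ has relative entropy at most $\log n$ from its original law;*
3. *$n^{-2}\sum_{i,j}I(X_i;X_j)\to0$.*

*Proof.* For any indices $i,j_1,\dots,j_k$, the chain rule gives
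$$\sum_{\ell=1}^kI(X_i;X_{j_\ell}|X_{j_1},\dots,X_{j_{\ell-1}})\le\log|\mathcal X|.$$
Average over independent uniform indices. This gives a set $\mathcal J$ of fewer than $k$ coordinates with $n^{-2}\sum_{i,j}I(X_i;X_j|X_{\mathcal J})\le k^{-1}\log|\mathcal X|$.

By Markov's inequality, some value of $X_{\mathcal J}$ with probability at least $|\mathcal X|^{-k}/2$ has conditional average at most twice this bound. Let $k\to\infty$ so slowly that $|\mathcal X|^{-k}/2\ge\max\{\sqrt{e_n},1/n\}$, and condition on that value. ∎

By item 3 and Pinsker's inequality, the distortion of any product channel has conditional variance $o(n^2)$. If its mean is at most $n(\mathsf D_2-\eta)$ for a fixed $\eta>0$, the replacement step is used with vanishing probability. The conditioned code is then reliable over the product channel itself.

Write the Moulin–O'Sullivan expression as
$$C^*=\sup_{P_{U,X|S,K}:\,\mathbf Ed_1\le\mathsf D_1}\ \min_{A(y|x):\,\mathbf Ed_2\le\mathsf D_2}\big(I(U;Y|K)-I(U;S|K)\big),$$
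where $U$ ranges over all finite alphabets.

**Theorem 7.** *We have $C(\rho)\le C^*$ for every $\rho>0$, with equality whenever*
$$\rho<H(K)+[C^*-\phi]^+ .$$

*Proof.* For achievability, apply Proposition 5 and (6) to nearly optimal laws with constant $V$.

For the converse, let $R>0$ be achievable and condition as in Lemma 6. Pass to a subsequence along which the average law of $X_i$ converges to some $P_X$. Fix $A$ with $\mathbf Ed_2<\mathsf D_2$ under $P_X$, and use it at every position.

Put $\tilde S=(S,K)$, $\tilde Y=(Y,K)$ and $U_i=(M,\tilde Y^{i-1},\tilde S_{i+1}^n)$. Telescoping gives
$$I(M;\tilde Y^n)-I(M;\tilde S^n)=H(\tilde Y^n)-H(\tilde S^n)+\sum_i\big(H(\tilde S_i|U_i)-H(\tilde Y_i|U_i)\big).\tag{7}$$
The left side is at least $nR-o(n)$, by Fano's inequality and item 2. Choose $i$ uniformly and put $U=(i,U_i)$. Then $H(\tilde Y^n)\le nH(\tilde Y)$, and item 2 gives $H(\tilde S^n)\ge nH(\tilde S)-\log n$. Therefore
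$$R\le I(U;Y|K)-I(U;S|K)+o(1).$$

For this fixed $A$, Carathéodory's theorem bounds $|\mathcal U|$ while preserving the law of $(S,K,X)$ and the objective. We may thus take a limit. Let $\mathcal P$ be the set of laws $P_{U,X|S,K}$ with $\mathbf Ed_1\le\mathsf D_1$ and marginal $P_X$. We have shown that
$$R\le\sup_{\mathcal P}\big(I(U;Y|K)-I(U;S|K)\big).$$
The objective is continuous in $A$ uniformly over $\mathcal P$, so this extends to all $A$ with $\mathbf Ed_2\le\mathsf D_2$.

These channels form a compact convex set on which the objective is convex. Time-sharing two members of $\mathcal P$, with the time-sharing variable included in $U$, does at least as well as their average for every $A$. Fan's minimax theorem [19] allows the minimum and supremum to be exchanged under these conditions. Hence $R\le C^*$. ∎

### D. The Capacity without Side Information

Let $K$ be constant and define
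$$c(x,x')=\min_y\tfrac12\big(d_2(x,y)+d_2(x',y)\big).$$
Let $R_{X|V}(\mathsf D_2)$ be the minimum of $I(X;Y|V)$ over $A(y|x,v)$ with $\mathbf Ed_2\le\mathsf D_2$. Put
$$\Psi(\mathsf D_2)=\max\big[R_{X|V}(\mathsf D_2)-I(X;S|V)\big]^+ .$$
The maximum is over $P_VP_SP_{X|S,V}$ with $|\mathcal V|\le3$ such that
$$\mathbf Ed_1(S,X)\le\mathsf D_1,\qquad\mathbf Ec(X,X')\ge\mathsf D_2,\tag{8}$$
where $X,X'$ are conditionally i.i.d. given $V$. An empty maximum is zero. The function $\Psi$ is nonincreasing.

**Theorem 8.** *Let $K$ be constant. Then*
$$\lim_{D\downarrow\mathsf D_2}\Psi(D)\le\lim_{\rho\downarrow0}C_X(\rho)\le\Psi(\mathsf D_2).$$
*In particular, equality holds for all but countably many $\mathsf D_2$. If $S$ is also constant, the same statements hold for $C(\rho)$.*

*Proof.* For achievability, take a maximizer for some $D>\mathsf D_2$ and set $U=X$. If $F=0$, there would be conditionally i.i.d. $X,U'$ and a variable $Y$ within mean distortion $\mathsf D_2$ of both. This contradicts $\mathbf Ec\ge D$. So $F>0$, and Proposition 5 gives rate at least $\Psi(D)$ for $\rho<F$.

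For the converse, let $R>0$ be achievable and condition as in Lemma 6. Let $\sigma_n$ be the empirical distribution of the $n$ laws $P_{S_i,X_i}$. Pass to a subsequence with a weak limit $\sigma$. By item 2, $\sigma$ is supported on laws with first marginal $P_S$. By item 1, its mean embedding distortion is at most $\mathsf D_1$.

*The second constraint in (8).* Take independent samples $(M,X^n)$ and $(M',X'^n)$ from the conditioned law. Let $Y_i$ minimize $d_2(X_i,y)+d_2(X_i',y)$, with ties broken symmetrically. Both $d_2(X^n,Y^n)$ and $d_2(X'^n,Y^n)$ have mean $\sum_i\mathbf Ec(X_i,X_i')$. By item 3, both have variance $o(n^2)$.

Suppose $\sigma$ violated the constraint. Then $Y^n$ would be allowed for both words with probability tending to one. Given either word, $Y^n$ is a letterwise function of the other. The decoder would therefore have to output both $M$ and $M'$ with probability tending to one. This is impossible, since $\mathbf P(M=M')\le n2^{-nR}$.

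*The rate.* Fix $\eta\in(0,\mathsf D_2)$ and let $V$ be a uniform time index. Use the product channel that attains $R_{X|V}(\mathsf D_2-\eta)$. Since $M$ and $X^n$ are decoded, Fano's inequality and item 2 give
$$\begin{aligned}
nR&\le H(X^n|S^n)+o(n)\\
&\le I(X^n;Y^n)-I(X^n;S^n)+o(n)\\
&\le\sum_i\big(I(X_i;Y_i)-I(X_i;S_i)\big)+o(n).
\end{aligned}\tag{9}$$
If $S$ is constant, the last bound follows from $nR\le I(X^n;Y^n)+o(n)$, and recovery of $X^n$ is not needed.

*The limit.* Put $G_s(P_X)=\min_A\{I(X;Y)+s\mathbf Ed_2(X,Y)\}$. This function is continuous and takes values in $[0,\log|\mathcal X|]$. Lagrange duality gives
$$R_{X|V}(D)=\max_{0\le s\le(\log|\mathcal X|)/D}\Big(\int G_s\,d\sigma_n-sD\Big).$$
Let $n\to\infty$ and then $\eta\downarrow0$ in (9). For some $s\ge0$,
$$R\le\int\big(G_s-I(X;S)\big)\,d\sigma-s\mathsf D_2 .$$

The laws with first marginal $P_S$ form a compact connected set. By the Fenchel–Eggleston form of Carathéodory's theorem, a measure on three of them preserves this integral and the two expectations in (8). The duality formula for that measure gives $R\le\Psi(\mathsf D_2)$. ∎

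**Remark 1.** There are $2^{O(s\log s)}$ randomized circuits of size $s$, and letterwise attacks can be approximated by polynomial-size circuits. So the bounds of Theorem 8 also hold for the capacity against admissible circuits of size $n^a$, for every sufficiently large constant $a$.

## VI. The Threshold for Hamming Distortion

Let all alphabets be $\mathbb Z_q$, let $S$ be uniform and $K$ constant, and let both distortions be Hamming. Write $p=\mathsf D_2$. Setting $\mathsf D_1=1$ removes the embedding constraint and gives ordinary channel coding.

**Theorem 9.** *Let $0<2p<1-1/q$. Assume either that $\mathsf D_1\ge1-1/q$, or that $q=2$ and $\mathsf D_1\ge1-2^{-H_2(p)}$. Put*
$$\rho^*=\log q-H_q(2p).$$
*Then $C^*=H_q(\mathsf D_1)-H_q(p)$, and*
$$C(\rho)=C^*\ \text{ for }\ 0<\rho<\rho^*,\qquad C(\rho)<C^*\ \text{ for }\ \rho>\rho^*.$$

*Proof.* Put $\theta(t)=1-qt/(q-1)$. Let $W_t$ keep its input with probability $\theta(t)$ and otherwise replace it by a uniform letter. Its error probability is $t$, and the values of $\theta$ multiply under composition.

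Let $C_t$ be the maximum of $I(U;Y)-I(U;S)$ for the fixed channel $W_t$, subject to $\mathbf Ed_1\le\mathsf D_1$. It is continuous in $t$ and $\mathsf D_1$. Under our assumptions,
$$C_p=H_q(\mathsf D_1)-H_q(p)>0.$$
In the first case this is the capacity of $W_p$. In the second it is the binary embedding capacity of [6], in the range where no time-sharing is needed. Clearly $C^*\le C_p$.

*Achievability.* Let $U=X$ be the output of $W_{\min\{\mathsf D_1,1-1/q\}}$ on input $S$. Then $I_0=\log q-H_q(p)$, so $I_0-I(X;S)=C_p$ and $C^*=C_p$. In the definition of $F$, the triangle inequality gives $\mathbf P(U'\ne X)\le2p$. Fano's inequality then gives $F\ge\rho^*$. Apply Proposition 5 and Theorem 7.

*Converse.* We pass the stegotext through noise stronger than $p$ and resample it from its posterior. For a code near capacity, the two stegotexts will satisfy the hypotheses of Theorem 4.

Fix $\rho>\rho'>\rho^*$. Since $0<\theta(2p)=2\theta(p)-1<\theta(p)^2$, we can choose $\eta>0$ so small that $\delta=2p-2\eta>0$ satisfies $\theta(\delta)<\theta(p)^2$ and
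$$\rho'':=\log q-H_q(\delta)+\eta\log\frac{(q-1)(1-\delta)}{\delta}<\rho'.$$
Define $t$ by $\theta(t)=\sqrt{\theta(\delta)}$, and put $\zeta=1-\theta(t)/\theta(p)>0$.

Suppose that $R=C^*-\varepsilon$ is $\rho$-achievable. We derive a contradiction for all sufficiently small $\varepsilon$. Implied constants below depend only on $q,p,\rho$.

Choose $p'<p$ with $C_{p'}\le C^*+\varepsilon$. Take codes that are reliable against all letterwise attacks and all list attacks of length $\mathsf B=\lfloor2^{n\rho'}\rfloor$. This class is allowed by Definition 1. In particular, the codes are reliable over $W_{p'}^n$.

Let $Y^n$ be the output of $W_{p'}^n$. Obtain $Z^n$ by independently replacing each $Y_i$ with a uniform letter, with probability $1-\theta(t)/\theta(p')\ge\zeta$. Thus $Z^n$ is the output of $W_t^n$ on input $X^n$. Let $(M',X'^n)$ be a conditionally independent copy of $(M,X^n)$ given $Z^n$.

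*Step 1: $Y^n$ has nearly full entropy.* Apply (7) with constant $K$, and choose the time index uniformly. Add one independent uniform letter to both $S$ and $X$, and append that letter to $U$. This preserves the conditional entropies and the distortion, and makes $Y$ uniform. Hence the sum in (7) is at most $nC_{p'}+o(n)$, and
$$I(M;Y^n)\le H(Y^n)-n\log q+nC_{p'}+o(n).\tag{10}$$
By Fano's inequality, for large $n$,
$$n\log q-H(Y^n)\le3\varepsilon n.\tag{11}$$

*Step 2: the messages often differ.* The channel $W_t$ is $W_p$ followed by replacement with probability $\zeta$. Replacement multiplies $I(U;Y)$ by at most $1-\zeta$, so $C_t\le(1-\zeta)C^*$. The argument for (10) gives
$$I(M;M')\le I(M;Z^n)\le n(1-\zeta)C^*+o(n).$$
For small $\varepsilon$ and large $n$, Fano's inequality yields
$$\mathbf P(M\ne M')\ge\zeta/2.\tag{12}$$

*Step 3: the distance concentrates at $\delta n$.* For a pair $e$ of coordinates, let $Z_{-e}$ denote the other coordinates of $Z^n$, and put
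$$g_e=2\log q-H(Y_e|Z_{-e}).$$
Fix a matching of $\lfloor n/2\rfloor$ pairs. Let $\mathcal E$ be the random set of its pairs in which both letters were replaced. It is independent of $Y^n$, and contains each pair independently with probability at least $\zeta^2$. For each value $E$ of $\mathcal E$, subadditivity gives
$$n\log q-H(Y^n)\ge\sum_{e\in E}\big(2\log q-H(Y_e|Y_{-E})\big),$$
where $Y_{-E}$ omits all pairs in $E$.

For a fixed $e$, the word $Z_{-e}$ can be generated from $\mathcal E\setminus\{e\}$, the word $Y_{-(\mathcal E\cup\{e\})}$ and independent randomness. Taking expectations and using data processing and (11), we get $\zeta^2\sum_eg_e\le3\varepsilon n$. Averaging over matchings shows that $g_e=O(\varepsilon)$ on average over all pairs.

By Pinsker's inequality, the law of $Y_e$ given $Z_{-e}$ is on average $O(\sqrt\varepsilon)$-close to uniform in total variation. This law is the image under $W_{p'}^{\otimes2}$ of the law of $X_e$ given $Z_{-e}$. That linear map preserves the uniform law and has a bounded inverse. So the law of $X_e$ given $Z_{-e}$ is also $O(\sqrt\varepsilon)$-close to uniform on average.

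If it were exactly uniform, the noise $Z_e-X_e$ would be independent of $Z^n$. Consequently the conditional law of this noise given $Z^n$ is, on average, $O(\sqrt\varepsilon)$-close to that of two independent $W_t$ noises. The noise $Z_e-X'_e$ is a conditionally independent copy. Hence $X_e-X'_e$ is, on average over $e$, $O(\sqrt\varepsilon)$-close in law to two independent $W_\delta$ noises.

For the Hamming distance $d$ between $X^n$ and $X'^n$, this gives
$$\mathbf E(d/n-\delta)^2=O(\sqrt\varepsilon)+O(1/n).$$
For small $\varepsilon$ and large $n$, it follows that
$$\mathbf P(|d/n-\delta|>\eta)\le\zeta/8.\tag{13}$$

*Step 4: the attack.* The event $P_{Z^n}(Z^n)<\zeta q^{-n}/8$ has probability at most $\zeta/8$. Let $\omega$ be the law of $((M,X^n),(M',X'^n))$ restricted, without normalization, to
$$M\ne M',\qquad|d/n-\delta|\le\eta,\qquad P_{Z^n}(Z^n)\ge\zeta q^{-n}/8.$$
By (12) and (13), its mass is at least $\zeta/4$. Its marginals are at most the law $\mu$ of $(M,X^n)$. Its pairs are confusable, since $d\le(2p-\eta)n\le2\lfloor pn\rfloor$ for large $n$. On its support,
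$$\frac{\omega}{\mu\times\mu}\le\frac{8q^n}{\zeta}\sum_{z^n}W_t^n(z^n|x^n)W_t^n(z^n|x'^n)=\frac{8q^n}{\zeta}\Big(\frac{\delta}{q-1}\Big)^{d}(1-\delta)^{n-d}\le\frac8\zeta\,2^{n\rho''}.$$
Theorem 4 now gives
$$\liminf_{n\to\infty}P_e\ge\frac{\zeta}{64}\Big(1-\frac{\rho''}{\rho'}\Big)>0,$$
a contradiction. ∎

**Remark 2.** For Hamming distortion, a list attack is a circuit of size $\mathsf B\cdot\mathrm{poly}(n)$. So $\rho^*$ is also the threshold for admissible circuits of size $2^{\rho n}$. For example, with 10% binary errors, the capacity $0.531\ldots$ is achievable for $\rho$ below $0.278\ldots$ and is not achievable above it.

The one-shot converse also shows when a class becomes as harmful as worst-case errors. For any distortion measure, let $\alpha_n$ be the largest size of a set of pairwise nonconfusable words, and put $R_0=\limsup_n n^{-1}\log\alpha_n$.

**Proposition 10.** *If $K$ is constant and $\rho>R_0$, then $C(\rho)\le R_0$.*

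*Proof.* A code of rate above $R_0$ has $\mathsf L\ge8\alpha_n$ for large $n$. Draw $2\alpha_n$ independent samples from its law $\mu$, and choose a maximal matching of confusable samples. At most $\alpha_n$ samples remain unmatched. Choose a sample uniformly and, if it is matched, pair it with its partner.

The resulting measure is symmetric, has mass at least $1/2$, and has marginals at most $\mu$. It is bounded by $2\alpha_n(\mu\times\mu)$. Removing the pairs with equal messages costs mass at most $2\alpha_n/\mathsf L\le1/4$. Apply Theorem 4 with $\gamma=1/4$, $\Lambda=2\alpha_n$ and $\mathsf B=\lfloor2^{n\rho'}\rfloor$, where $R_0<\rho'<\rho$. ∎

For $q$-ary channel coding, the Gilbert–Varshamov and Singleton bounds give
$$\rho^*\le R_0\le(1-2p)\log q\le\rho^*+1 .$$
Thus $C(\rho)$ falls from the Shannon capacity to at most the worst-case rate $R_0$ within a window of width at most one bit.

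## VII. Future Directions

Three questions remain open here.

1. With a general host, constant $K$ and recovery of the message alone, Proposition 5 and the upper bound of Theorem 7 need not meet. We do not determine the capacity in every such case.
2. We do not determine $C(\rho)$ for $\rho^*\le\rho\le R_0$. For binary channel coding, this window is a single point if the Gilbert–Varshamov bound is asymptotically tight.
3. Our codes use tables larger than the attacks they resist. The results do not cover an attacker who can run the decoder, and efficient constructions for general hosts remain to be found.

## VIII. Conclusion

Over finite alphabets, a fixed hiding code can withstand doubly exponentially many distortion-limited attacks, provided its codewords are hard to forge. This gives exact capacities with side information of positive entropy and, outside countably many attack levels, with stegotext recovery or without a host. In the Hamming settings of Theorem 9, the full capacity survives up to exactly the Gilbert–Varshamov exponent.

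## References

[1] Y. Liu and C. T. Li, "One-shot information hiding and compound wiretap channels," arXiv:2609.22439, 2026.

[2] P. Moulin and J. A. O'Sullivan, "Information-theoretic analysis of information hiding," *IEEE Trans. Inf. Theory*, vol. 49, no. 3, 2003.

[3] A. Somekh-Baruch and N. Merhav, "On the capacity game of public watermarking systems," *IEEE Trans. Inf. Theory*, vol. 50, no. 3, 2004.

[4] P. Moulin and Y. Wang, "Capacity and random-coding exponents for channel coding with side information," *IEEE Trans. Inf. Theory*, vol. 53, no. 4, 2007.

[5] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[6] R. J. Barron, B. Chen, and G. W. Wornell, "The duality between information embedding and source coding with side information and some applications," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, 2003.

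[7] O. Sumszyk and Y. Steinberg, "Information embedding with reversible stegotext," in *Proc. IEEE ISIT*, 2009.

[8] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[9] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, 1988.

[10] X. Wang, A. J. Budkuley, A. Bogdanov, and S. Jaggi, "When are large codes possible for AVCs?" in *Proc. IEEE ISIT*, 2019.

[11] V. Guruswami and A. Smith, "Optimal rate code constructions for computationally simple channels," *J. ACM*, vol. 63, no. 4, 2016.

[12] R. Shaltiel and J. Silbak, "Error correcting codes that achieve BSC capacity against channels that are poly-size circuits," in *Proc. IEEE FOCS*, 2022.

[13] M. Cheraghchi and V. Guruswami, "Capacity of non-malleable codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 3, 2016.

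[14] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[15] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[16] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, vol. 74, no. 4, 1967.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[18] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, no. 3, 1997.

[19] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, no. 1, 1953.
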